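\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Id}{\mathrm{Id}}

\title{Uniform inheritance of the spectral gap\\ by cycles of Gibbs steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a full Gibbs sampler has a spectral gap, each cycle of Gibbs steps is known to have one too. Steps may be repeated, so there are infinitely many cycles, and it is asked here whether their gaps stay away from zero. The question is settled for every family of blocks by a combinatorial criterion. Either, for every target, all cycles built from the family have a gap of at least one sixth of that of the uniform random-scan sampler, or there is a strictly positive target on a countable space for which all full deterministic scans have a gap as close to one as desired while the gaps of the cycles have infimum zero. When all blocks are allowed, the first alternative holds exactly when there are at most four coordinates. For Markov random fields on a graph, uniformity is guaranteed exactly when every connected component has at most four vertices.
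\end{abstract}

\section{Introduction}

A Gibbs sampler (\cite{GG84}, \cite{GS90}) explores a multivariate distribution by redrawing some of the coordinates from their conditional distribution given the others. Its user is free to order these updates, to group coordinates into blocks, and to repeat some updates many times before turning to the rest. Repetition looks like the most innocent of these choices. It costs computing time, but no update moves the law of the chain away from the target. One might therefore expect that, if an ordinary sweep makes definite progress, then so does any pass that visits every coordinate. This paper determines when that expectation is justified.

We first describe the objects informally; Section~\ref{sec:prelim} has the details. The target \(\pi\) is a probability measure on \(\X = \X_1 \times \cdots \times \X_K\), with \(K \geq 2\). A \emph{block} is a nonempty proper subset \(I\) of \([K] = \{1, \ldots, K\}\), and the Gibbs step \(P_I\) redraws the coordinates in \(I\). Let \(\I\) be a family of blocks with union \([K]\), thought of as the updates that are available. An \emph{\(\I\)-cycle} is an operator
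\[
	Q = P_{I_1} \cdots P_{I_g}, \qquad I_1, \ldots, I_g \in \I, \qquad I_1 \cup \cdots \cup I_g = [K].
\]
Blocks may be repeated, and there is no bound on \(g\). One iteration is shown in Algorithm~\ref{alg:cycle}. The \(K!\) cycles that use each singleton once, and nothing else, are the full \emph{deterministic-scan} samplers. We write \(\gamma\) for the spectral gap of the uniform \emph{random-scan} sampler \(K^{-1}\sum_{i} P_{\{i\}}\).

\begin{algorithm}[H]
	\caption{The cycle with blocks \(I_1, \ldots, I_g\)}
	\label{alg:cycle}
	\begin{algorithmic}[1]
		\State Start from the present state \(x \in \X\).
		\State For \(d = 1, \ldots, g\), overwrite \(x_{I_d}\) with a draw from \(\pi(\cdot \,|\, x_{-I_d})\).
		\State Return \(x\) as the next state of the chain.
	\end{algorithmic}
\end{algorithm}

\cite{CLM25} proved that the full deterministic-scan and random-scan samplers either all have a spectral gap or all lack one. \cite{MH26} went on to show that such a gap is passed to every cycle. Their theorem treats one cycle at a time. We ask whether the inheritance is \emph{uniform}: does \(\gamma > 0\) imply that the gaps of all \(\I\)-cycles have a common positive lower bound? A whole cycle counts as one iteration here, so repeated steps are free of charge.

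The answer depends on how the blocks overlap. Call a family \(\M\) of blocks \emph{rigid} if it has members \(C\) and \(D\), possibly equal, such that every other member is contained in \(C \cap D\). A \emph{bridge} in \(\I\) consists of two blocks \(A, B \in \I\) and a subfamily \(\M \subseteq \I\), with union \(J\), such that
\begin{enumerate}
	\item[(B1)] \(A \cup J \cup B = [K]\), but \(A \cup J \neq [K]\) and \(J \cup B \neq [K]\);
	\item[(B2)] \(J \not\subseteq A\) and \(J \not\subseteq B\);
	\item[(B3)] \(\M\) is not rigid.
\end{enumerate}
The simplest bridge has \(K = 5\), \(A = \{1\}\), \(B = \{5\}\) and \(\M = \{\{2\}, \{3\}, \{4\}\}\). We call a target \emph{discrete and positive} if each \(\X_i\) is countable and each point of \(\X\) has positive mass.

\begin{thm}
	\label{thm:blocks}
	Let \(\I\) be a family of blocks with union \([K]\).
	\begin{enumerate}
		\item[(a)] If \(\I\) has no bridge, then, for every target with \(\gamma > 0\), every \(\I\)-cycle has a spectral gap of at least \(\gamma/6\).
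		\item[(b)] If \(\I\) has a bridge, then for every \(\varepsilon \in (0,1)\) there is a discrete and positive target for which all \(K!\) deterministic-scan samplers have a spectral gap of at least \(1 - \varepsilon\), while the spectral gaps of the \(\I\)-cycles have infimum zero.
	\end{enumerate}
\end{thm}

\begin{proof}
	Part (a) is contained in Theorem~\ref{thm:uniform}. For part (b), combine Lemma~\ref{lem:reduction} with Proposition~\ref{prop:bridge}.
\end{proof}

There is thus no intermediate case, and the constant in (a) depends neither on \(K\) nor on the family. With at most four coordinates, the inheritance is uniform over all cycles, blocked or not. With five, inserting extra single-coordinate updates into a sweep can take the gap from nearly one to nearly zero. Steps that seem redundant also matter. The blocks \(\{1\}, \{2,3\}, \{4\}, \{5\}\) fall under (a), but allowing the additional step \(\{2\}\) moves the family to (b).

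Conditional independence makes Gibbs steps commute (\cite{MH26}, Section~4.3), so one may hope that a sparse dependence structure restores uniformity. Our second result shows that a graph guarantees this only when it splits the target into small independent pieces.

\begin{thm}
	\label{thm:graphs}
	Let \(G\) be a graph with vertex set \([K]\).
	\begin{enumerate}
		\item[(a)] If every connected component of \(G\) has at most four vertices, then, for every target that is Markov with respect to \(G\) and has \(\gamma > 0\), every cycle has a spectral gap of at least \(\gamma/6\).
		\item[(b)] Otherwise, the conclusion of Theorem~\ref{thm:blocks}(b) holds for the family of singletons with a target that is Markov with respect to \(G\).
	\end{enumerate}
\end{thm}

\begin{proof}
	Part (a) is Corollary~\ref{cor:components}. For part (b), combine Lemma~\ref{lem:reduction} with Proposition~\ref{prop:tree}.
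\end{proof}

In particular, uniformity can fail when the target is the law of a Markov chain of length five. It can also fail for a model with one parameter and four conditionally independent groups.

Quantitative comparisons between scans have been given by \cite{GM24}, \cite{KJQ26} and \cite{Kwon26}. Theorem~3.1 of \cite{GM24} allows repetitions. For a cycle of \(g\) single-coordinate steps it guarantees a gap of at least \(\gamma/(16g)\), a bound that deteriorates with the length. Theorem~\ref{thm:blocks} identifies when a bound free of the length is possible. \cite{PW13} showed that extra updates do no harm in a monotone system started from its top state, and \cite{Hol11} gave small non-monotone examples in which one extra update increases the distance to stationarity.

The closest earlier work concerns arbitrary closed subspaces of a Hilbert space. \cite{Kop20} showed that geometric convergence of the cyclic product of the projections forces strong convergence of all their infinite products when there are three or four subspaces (her Corollary~2.3), but not when there are five (her Example~5.4). She also gave a criterion for divergence in terms of Johnson graphs. The threshold between four and five for abstract projections is therefore hers, and her example already excludes a uniform bound for five arbitrary projections. It does not decide the matter for Gibbs steps, which preserve positivity, are nested when their blocks are, and commute under conditional independence. What is added here is the explicit bound, the classification of all families of blocks and of all graphs, and the counterexamples among Gibbs samplers. Two ideas in our construction are borrowed. Nested loops running on separated time scales come from \cite{Pas12} and \cite{KM14}. The use of heat exchange to transport a function by conditional expectations with little loss goes back to \cite{Kom17}.

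Section~\ref{sec:prelim} fixes notation. The uniform bound and its consequences, including those for collapsed samplers, occupy Section~\ref{sec:uniform}. Section~\ref{sec:transport} builds a three-variable distribution whose Gibbs steps can carry almost all the mass from one half of the space to the other. Section~\ref{sec:loss} turns it into the counterexamples. Two standard lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Gibbs steps and spectral gaps}

Each \(\X_i\) is a Polish space, and \(X = (X_1, \ldots, X_K)\) has law \(\pi\). For \(I \subseteq [K]\), we write \(X_I\) and \(X_{-I}\) for the coordinates inside and outside \(I\). The Gibbs step \(P_I\) is the orthogonal projection on \(L^2(\pi)\) given by
\[
	P_I f = \mathbb{E}[f(X) \,|\, X_{-I}],
\]
and \(P_i\) stands for \(P_{\{i\}}\). The projection onto the constants is \(\Pi\), and \(f\) is \emph{centered} if \(\Pi f = 0\). We use the same letter for a Markov operator and its kernel, so the leftmost factor in a product is the first update performed. The adjoint of a cycle is the same cycle read backwards. The spectral gap of \(Q\) is \(1 - r(Q - \Pi)\), where \(r\) is the spectral radius. It is at least \(1 - \norm{Q - \Pi}\), with equality when \(Q\) is self-adjoint.

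By the tower property,
\begin{equation}
	\label{eq:absorb}
	P_I P_{I'} = P_{I'} P_I = P_{I'} \quad \text{whenever } I \subseteq I'.
\end{equation}
In particular, the range of \(P_I\) lies in that of \(P_i\) for \(i \in I\), so
\begin{equation}
	\label{eq:distance}
	\norm{h - P_i h} \leq \norm{h - h'} \quad \text{whenever } i \in I \text{ and } P_I h' = h'.
\end{equation}
Since \(K^{-1}\sum_i P_i\) is a positive operator, \(\gamma\) is the largest number in \([0,1]\) such that
\begin{equation}
	\label{eq:poincare}
	\gamma \norm{h}^2 \leq \frac{1}{K} \sum_{i=1}^K \norm{h - P_i h}^2 \quad \text{for all centered } h \in L^2(\pi).
\end{equation}

\subsection{Markov random fields and products}

The target is \emph{Markov with respect to} a graph \(G\) on \([K]\) if \(X_I\) and \(X_{I'}\) are conditionally independent given \(X_{I''}\) whenever the three sets are disjoint and \(I''\), possibly empty, separates \(I\) from \(I'\) in \(G\). The connected components of \(G\) then index independent groups of coordinates. A probability mass function that factors over the vertices and edges of \(G\) has this property (\cite{Lau96}, Chapter~3).

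The next lemma is standard. Its proof is recalled in Appendix~\ref{app:tensor}.

\begin{lem}
	\label{lem:tensor}
	Let \(\pi = \bigotimes_k \pi^{(k)}\) be a finite or countable product of probability measures. Let \(Q\) be the kernel that moves the factors independently, the \(k\)th by a kernel \(Q^{(k)}\) that leaves \(\pi^{(k)}\) invariant. Then \(\norm{Q - \Pi} = \sup_k \norm{Q^{(k)} - \Pi^{(k)}}\).
\end{lem}

\section{Uniform inheritance in the absence of a bridge}
\label{sec:uniform}

\subsection{A bound that does not depend on the length}

\begin{thm}
	\label{thm:uniform}
	If \(\I\) has no bridge, then, for every target and every \(\I\)-cycle \(Q\),
	\[
		\norm{Q - \Pi} \leq (1 + \gamma/2)^{-1/2} \leq 1 - \gamma/6.
	\]
\end{thm}

The proof rests on the known fact that two projections cannot move a vector far without shortening it (see \cite{KR04}). A short argument is included in Appendix~\ref{app:two}.

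\begin{lem}
	\label{lem:two}
	Let \(P\) and \(P'\) be orthogonal projections, let \(Ph = h\), and let \(h'\) be the image of \(h\) under a finite product of copies of \(P\) and \(P'\). Then \(\norm{h - h'}^2 \leq \norm{h}^2 - \norm{h'}^2\).
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
	Write \(Q = P_{I_1} \cdots P_{I_g}\). Choose \(s < t\), with \(t - s\) as small as possible, such that \(I_s \cup \cdots \cup I_t = [K]\), and put \(Q' = P_{I_s} \cdots P_{I_t}\). Gibbs steps are contractions that preserve centered functions, so \(\norm{Q - \Pi} \leq \norm{Q' - \Pi}\). Let \(A = I_s\), \(B = I_t\) and \(\M = \{I_d : s < d < t\}\), and let \(J\) be the union of \(\M\). By minimality (B1) holds, so (B2) or (B3) fails.

	We claim that there are blocks \(C\) and \(D\), possibly equal, such that
	\begin{equation}
		\label{eq:reduced}
		Q' = P_A T P_B \quad \text{and} \quad A \cup B \cup C \cup D = [K],
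	\end{equation}
	where \(T\) is a product of copies of \(P_C\) and \(P_D\) in which both occur. Suppose first that (B2) fails, which includes the case of empty \(\M\). Then \(A \cup B = [K]\), and \(Q' = P_A P_B\) by \eqref{eq:absorb}, so we take \(C = D = B\) and \(T = P_B\). Otherwise \(\M\) is rigid, and we take \(C\) and \(D\) from the definition of rigidity, so that \(J = C \cup D\). In \(P_{I_{s+1}} \cdots P_{I_{t-1}}\), each maximal run of steps whose blocks differ from \(C\) and \(D\) stands next to a factor \(P_C\) or \(P_D\). That factor absorbs the run by \eqref{eq:absorb}, and \eqref{eq:reduced} follows.

	Choose the names so that the rightmost factor of \(T\) is \(P_C\). For a centered \(f\), set
	\[
		f_0 = P_B f, \qquad h = P_C f_0, \qquad h' = T f_0 = Th, \qquad f_1 = P_A h' = Q'f,
	\]
	and let \(\Delta = \norm{f}^2 - \norm{f_1}^2\). Since \(P_D\) occurs in \(T\), each of \(f, f_0, h, P_D h, h', f_1\) is obtained from its predecessor by zero or more projections. Their norms are therefore nonincreasing. By the Pythagorean theorem,
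	\[
		\norm{h - f_0}^2 \leq \Delta \quad \text{and} \quad \norm{h - P_D h}^2 \leq \Delta.
	\]
	By Lemma~\ref{lem:two} and the Pythagorean theorem,
	\[
		\norm{h - f_1}^2 \leq 2\norm{h - h'}^2 + 2\norm{h' - f_1}^2 \leq 2\bigl(\norm{h}^2 - \norm{f_1}^2\bigr) \leq 2\Delta.
	\]
	The vectors \(f_1\), \(f_0\), \(h\) and \(P_D h\) lie in the ranges of \(P_A\), \(P_B\), \(P_C\) and \(P_D\), respectively, and these four blocks cover \([K]\). Hence \eqref{eq:distance} gives \(\norm{h - P_i h}^2 \leq 2\Delta\) for every \(i\). Now \eqref{eq:poincare} yields
	\[
		\gamma \norm{f_1}^2 \leq \gamma \norm{h}^2 \leq 2\bigl(\norm{f}^2 - \norm{f_1}^2\bigr),
	\]
	which rearranges to the first inequality of the theorem. The second holds at \(\gamma = 0\) and \(\gamma = 1\), and so on \([0,1]\) by convexity.
\end{proof}

\begin{rem}
	The bound is on the norm, so it also applies to schedules that are not periodic. If \(\I\) has no bridge, then any sequence of steps from \(\I\) that can be cut into \(m\) pieces, each covering \([K]\), contracts centered functions by the factor \((1 - \gamma/6)^m\).
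\end{rem}

\subsection{Recognizing bridges}

The criterion is easy to apply to common families.

\begin{prop}
	\label{prop:examples}
	\begin{enumerate}
		\item[(i)] There is no bridge if \(K \leq 4\), or if \(\I\) has at most four members, or if every member of \(\I\) has at least \(K - 2\) elements.
		\item[(ii)] A partition of \([K]\) has a bridge if and only if it has at least five blocks.
		\item[(iii)] For \(K \geq 5\), the family of all blocks of size \(\ell\) has a bridge if and only if \(\ell \leq K - 3\).
	\end{enumerate}
\end{prop}

\begin{proof}
	In a bridge, (B1) provides elements \(a \in A \setminus (J \cup B)\) and \(b \in B \setminus (A \cup J)\). Thus \(\abs{J} \leq K - 2\), and \(A\) and \(B\) are distinct blocks outside \(\M\). By (B2) and (B3), \(\M\) is nonempty and not rigid, so it has at least three members. Also \(\abs{J} \geq 3\), because the three nonempty subsets of a pair form a rigid family. Therefore \(K \geq 5\), the family \(\I\) has at least five members, and some member of \(\M\) has fewer than \(K - 2\) elements. This proves (i) and the necessity in (ii) and (iii).

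	Three or more pairwise incomparable blocks never form a rigid family. For (ii), let \(A\) and \(B\) be two of the blocks and let \(\M\) consist of the rest. For (iii), let \(\M\) consist of all \(\ell\)-subsets of \(\{2, \ldots, K-1\}\), and take \(A = \{1, \ldots, \ell\}\) and \(B = \{K - \ell + 1, \ldots, K\}\).
\end{proof}

\begin{rem}
	The number of blocks does not decide the question. Let \(K = 5\). The family \(\{1\}, \{2\}, \{2,3\}, \{4\}, \{5\}\) has a bridge with \(A = \{1\}\) and \(B = \{5\}\). The family \(\{1,2,3,4\}, \{2\}, \{3\}, \{4\}, \{5\}\) has none. Indeed, its first block is needed to cover coordinate \(1\) and is too large to lie in \(\M\). It must then be \(A\) or \(B\), and (B1) forces it to contain \(J\), contrary to (B2).
\end{rem}

\subsection{Collapsed steps and small components}

Let \(\Lambda \subseteq [K]\) with \(\abs{\Lambda} \geq 2\), and let \(\pi_\Lambda\) be the law of \(X_\Lambda\). The Gibbs steps \(P_I^{\Lambda}\) for the target \(\pi_\Lambda\) are called \emph{collapsed} Gibbs steps. Blocks, cycles and bridges are defined for them with \(\Lambda\) in place of \([K]\). We continue to write \(\gamma\) for the random-scan gap of the full target.

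\begin{cor}
	\label{cor:collapsed}
	If a family of blocks in \(\Lambda\) has no bridge, then every cycle \(Q\) of the corresponding collapsed steps satisfies \(\norm{Q - \Pi_\Lambda} \leq 1 - \gamma/6\). When \(\abs{\Lambda} \leq 4\), this covers all cycles of collapsed steps, whatever the value of \(K\).
\end{cor}

\begin{proof}
	Let \(h\) be a centered function of \(X_\Lambda\). For \(i \notin \Lambda\) we have \(P_i h = h\). For \(i \in \Lambda\), the function \(P_i^\Lambda h\) does not depend on the \(i\)th coordinate, so \(\norm{h - P_i h} \leq \norm{h - P_i^\Lambda h}\). By \eqref{eq:poincare}, the uniform random-scan sampler for \(\pi_\Lambda\) has a gap of at least \(\gamma\). Apply Theorem~\ref{thm:uniform} and Proposition~\ref{prop:examples}(i) to \(\pi_\Lambda\).
\end{proof}

\begin{cor}
	\label{cor:components}
	If \(\pi\) is Markov with respect to a graph whose components have at most four vertices each, then \(\norm{Q - \Pi} \leq 1 - \gamma/6\) for every cycle \(Q\).
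\end{cor}

\begin{proof}
	The target is the product of its marginals on the components. The cycle \(P_{I_1} \cdots P_{I_g}\) moves the components independently, acting on a component \(\Lambda\) through the sets \(I_d \cap \Lambda\). If one of these sets equals \(\Lambda\), the action is \(\Pi_\Lambda\). Otherwise, after empty sets are deleted, it is a cycle of collapsed steps. Now use Corollary~\ref{cor:collapsed} and Lemma~\ref{lem:tensor}.
\end{proof}

\section{Transport by three Gibbs steps}
\label{sec:transport}

Lemma~\ref{lem:two} has no counterpart for three Gibbs steps, even when two of them commute. We show this with a distribution \(\mu\) of three variables \((U,V,W)\), in which \(V\) can move only when \(U\) and \(W\) both permit the same move.

Fix integers \(n \geq 1\) and \(L \geq 2\), and let \(N = n^2\) and \(\mathcal{V} = \{\pm 1, \ldots, \pm n\}\). List the pairs \(\{i, -k\}\), for \(i, k \in [n]\), as \(e_1, \ldots, e_N\) in the lexicographic order of \((i,k)\). Let \(\mathcal{U} = \mathcal{W}\) consist of these pairs and of the singletons \(\{v\}\), \(v \in \mathcal{V}\). For \(j \in [N]\), put
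\[
	p_j = L^{-4(N+1-j)} \quad \text{and} \quad q_j = L^{-2j}.
\]
Under \(\mu\), the variable \(V\) is uniform on \(\mathcal{V}\), and \(U\) and \(W\) are conditionally independent given \(V\). Given \(V = v\), the variable \(U\) equals \(e_j\) with probability \(p_j\) for each \(e_j\) that contains \(v\), and equals \(\{v\}\) with the remaining probability. The same rule, with \(q_j\) in place of \(p_j\), defines \(W\). The support of \(\mu\) is
\[
	S = \{(u,v,w) \in \mathcal{U} \times \mathcal{V} \times \mathcal{W} : v \in u \cap w\}.
\]

Let \(P_U\), \(P_V\) and \(P_W\) be the Gibbs steps of \(\mu\), viewed as kernels on \(S\). If \(u = w = e_j\), then \(P_V\) redraws \(v\) uniformly from \(e_j\). In every other case \(u \cap w\) is a single point and \(P_V\) does nothing. Define
\begin{equation}
	\label{eq:T}
	T_j = P_W (P_U P_V)^{1/p_j} \quad \text{and} \quad T = T_1^{L/q_1} \, T_2^{L/q_2} \cdots T_N^{L/q_N} \, P_U P_W.
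\end{equation}
All the exponents are integers. Finally, let \(z_v = (\{v\}, v, \{v\})\), let \(S_+ = \{z_v : v > 0\}\) and \(S_- = \{z_v : v < 0\}\), and for a kernel \(Q\) put
\[
	\Phi(Q) = 2 \sum_{z \in S_+} \mu(z) \, Q(z, S_-).
\]
Since \(\mu(S_\pm) \leq 1/2\), a value of \(\Phi(Q)\) near one means that \(Q\) carries almost all of \(S_+\) into \(S_-\).

\begin{prop}
	\label{prop:transport}
	For every \(\alpha \in (0,1)\), the integers \(n\) and \(L\) can be chosen so that \(\Phi(T) \geq 1 - \alpha\) and \(\mu(z_v) \geq (1-\alpha)/(2n)\) for all \(v \in \mathcal{V}\).
\end{prop}

Let \(R_j\) be the kernel on \(\mathcal{V}\) that redraws a point of \(e_j\) uniformly from \(e_j\) and fixes all other points. We shall see that \(T\) imitates \(R_1 \cdots R_N\). That product acts like a countercurrent heat exchanger.

\begin{lem}
	\label{lem:exchanger}
	A point drawn uniformly from \([n]\) and moved by \(R_1, \ldots, R_N\) in turn ends at a positive value with probability at most \((2n)^{-1/2}\).
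\end{lem}

\begin{proof}
	A point that starts at \(i_0\) is first redrawn by the pair \(\{i_0, -1\}\). After being redrawn by \(\{i, -k\}\), it sits at \(i\) or at \(-k\) with equal probabilities. In the first case it is next redrawn by \(\{i, -(k+1)\}\), or stays at \(i\) for good if \(k = n\). In the second case it is next redrawn by \(\{i+1, -k\}\), or stays at \(-k\) for good if \(i = n\). So it ends at a positive value exactly when the first case occurs \(n\) times before the second occurs \(n - i_0 + 1\) times.

	Let \(Z\) be the number of tails before the \(n\)th head in fair coin tossing. Then \(Z\) has mean \(n\) and variance \(2n\), and the probability in question is
	\[
		\frac{1}{n} \sum_{i_0 = 1}^n \Pr(Z \leq n - i_0) = \frac{\mathbb{E}(n - Z)^+}{n} = \frac{\mathbb{E}\abs{n - Z}}{2n} \leq \frac{1}{\sqrt{2n}}. \qedhere
	\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
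	The kernel \(T_j\) begins by redrawing \(w\) and \(u\) given \(v\), so its effect on \(v\) depends only on the initial \(v\). If the new \(w\) is a singleton, then \(v\) does not move. If it is \(e_k\), then \(v\) stays in \(e_k\), and each of the \(1/p_j\) inner rounds redraws \(v\) uniformly from \(e_k\) with probability \(p_k\). Hence \(T_j\) moves \(v\) by the kernel
	\begin{equation}
		\label{eq:mixture}
		\Bigl(1 - \sum_{k=1}^N t_{jk}\Bigr) \Id + \sum_{k=1}^N t_{jk} R_k, \qquad t_{jk} = q_k \bigl(1 - (1 - p_k)^{1/p_j}\bigr).
	\end{equation}
	The term \(k = j\) dominates the other \(R_k\). Indeed, \(t_{jj} \geq (1 - e^{-1}) q_j \geq q_j/2\), whereas
	\[
		t_{jk} \leq q_k \leq \frac{q_j}{L^2} \quad (k > j), \qquad
		t_{jk} \leq \frac{q_k p_k}{p_j} = \frac{q_j}{L^{2(j-k)}} \leq \frac{q_j}{L^2} \quad (k < j).
	\]

	Regard \eqref{eq:mixture} as a random choice among \(\Id, R_1, \ldots, R_N\). In \(L/q_j\) independent choices, the probability that \(R_j\) is never chosen is at most \(e^{-L/2}\), and the probability that some other \(R_k\) is chosen is at most \(N/L\). Outside these two events, the chosen kernels multiply to \(R_j\), because \(R_j^2 = R_j\). Thus \(T\) moves \(v\) by \(R_1 \cdots R_N\), except on an event of probability at most \(N(e^{-L/2} + N/L)\).

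	Let \(\tau = \sum_j (p_j + q_j)\), so that \(\tau \leq 2N/L^2\). Then \(\mu(z_v) \geq (1 - \tau)/(2n)\), and the last two steps of \(T\) make \(u\) and \(w\) singletons with probability at least \(1 - \tau\). By Lemma~\ref{lem:exchanger},
	\[
		\Phi(T) \geq (1 - \tau)^2 \bigl\{1 - (2n)^{-1/2} - N(e^{-L/2} + N/L)\bigr\}.
	\]
	It remains to take \(n\) large, and then \(L\) large.
\end{proof}

\section{Loss of uniformity}
\label{sec:loss}

We now place \(S\) inside a larger space as a rare region with two exits, each operated by a binary coordinate. One exit is shut when \(v > 0\), the other is shut when \(v < 0\), and they are never shut together. A deterministic scan soon tries both exits at the same value of \(v\), and so it escapes. A cycle that runs \(T\) between its two attempts is likely to find each exit shut when it gets there.

\subsection{A zero-temperature reduction}

Let \(\X\) be a product of \(K\) finite sets. Given an \emph{energy} \(H \colon \X \to \mathbb{Z}\) and a weight \(\varphi \colon \X \to (0, \infty)\), define
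\[
	\pi_\theta(x) \propto \varphi(x) \, \theta^{H(x)}, \qquad 0 < \theta < 1.
\]
As \(\theta \downarrow 0\), the Gibbs step \(P_I\) of \(\pi_\theta\) converges entrywise to a kernel \(\bar{P}_I\). From \(x\), this kernel picks a minimizer of \(H\) on the \emph{fiber} \(\{x' : x'_{-I} = x_{-I}\}\), with probability proportional to \(\varphi\). A product \(Q\) of Gibbs steps converges to the corresponding product \(\bar{Q}\).

A \emph{model} for \(\I\) with \emph{error} \(\alpha\) is such a triple \((\X, H, \varphi)\) with three further properties.
\begin{enumerate}
	\item[(M1)] The space \(\X\) contains a copy of \(S\), for some \(n\) and \(L\), on which \(H = 0\) and \(\varphi = \mu\).
	\item[(M2)] There is a state \(o \notin S\) such that \(\bar{Q}^7(x, \{o\}) = 1\) for every \(x \in \X\) and every deterministic-scan sampler \(Q\).
	\item[(M3)] Some \(\I\)-cycle \(Q_0\) satisfies \(\Phi(\bar{Q}_0) \geq 1 - \alpha\).
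\end{enumerate}

\begin{lem}
	\label{lem:reduction}
	If \(\I\) has models with arbitrarily small error, then the conclusion of Theorem~\ref{thm:blocks}(b) holds. If the measures \(\pi_\theta\) of these models are all Markov with respect to \(G\), then so is the resulting target.
\end{lem}

\begin{proof}
	Fix a model with error \(\alpha\), and consider the target \(\pi_\theta\). Let \(\beta\) be the maximum of \(1 - Q^7(x, \{o\})\) over all states \(x\) and all deterministic-scan samplers \(Q\). By (M2), \(\beta \to 0\) as \(\theta \downarrow 0\). Invariance gives \(\pi_\theta(o) \geq 1 - \beta\), and therefore
	\[
		\sum_{x'} \abs{Q^7(x, \{x'\}) - \pi_\theta(x')} \leq 2\beta \quad \text{for all } x.
	\]
	So \(Q^7 - \Pi\) has norm at most \(2\beta\) on \(L^\infty(\pi_\theta)\). The adjoint of \(Q\) is also a deterministic-scan sampler, so by duality the same bound holds on \(L^1(\pi_\theta)\). The Riesz--Thorin theorem then gives
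	\begin{equation}
		\label{eq:fast}
		\norm{Q^7 - \Pi} \leq 2\beta
	\end{equation}
	on \(L^2(\pi_\theta)\). Next, (M1) shows that \(\pi_\theta = \kappa \mu\) on \(S\), where \(\kappa = \pi_\theta(S) \leq \beta\). Since \(\pi_\theta(S_\pm) \leq \kappa/2\),
	\[
		\frac{\kappa}{2} \norm{Q_0 - \Pi} \geq \inner{(Q_0 - \Pi)\mathbf{1}_{S_-}, \mathbf{1}_{S_+}} \geq \frac{\kappa}{2} \Phi(Q_0) - \frac{\kappa^2}{4}.
	\]
	By (M3), it follows that \(\liminf_{\theta \downarrow 0} \norm{Q_0 - \Pi} \geq 1 - \alpha\).

	For each \(k \geq 1\), we can therefore choose a model and a value of \(\theta\) such that \(\beta \leq 2^{-k}\varepsilon^7\) and \(\norm{Q_0 - \Pi} \geq 1 - 2^{-k}\). Denote the measure by \(\pi^{(k)}\) and its distinguished state by \(o^{(k)}\). Take independent \(X^{(k)} \sim \pi^{(k)}\), put \(X_i = (X_i^{(k)})_{k \geq 1}\), and let \(\pi\) be the law of \((X_1, \ldots, X_K)\). By the Borel--Cantelli lemma, we may take the \(i\)th coordinate space to be the countable set of sequences that agree with \((o_i^{(k)})_{k \geq 1}\) in all but finitely many places. Every point of the product of these sets has positive mass, because \(\prod_k \pi^{(k)}(o^{(k)}) > 0\). Any conditional independence relation shared by all the \(\pi^{(k)}\) holds for \(\pi\).

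	A Gibbs step for \(\pi\) applies the same Gibbs step independently to every \(X^{(k)}\). By Lemma~\ref{lem:tensor} and \eqref{eq:fast}, each deterministic-scan sampler \(Q\) for \(\pi\) satisfies
	\[
		r(Q - \Pi) \leq \norm{Q^7 - \Pi}^{1/7} \leq \varepsilon.
	\]
	Let \(Q_k\) be the cycle for \(\pi\) that has the same blocks as the cycle \(Q_0\) of the \(k\)th model. Lemma~\ref{lem:tensor} gives \(\norm{Q_k - \Pi} \geq 1 - 2^{-k}\). The operator \(Q_k Q_k^*\) is a self-adjoint \(\I\)-cycle, and
	\[
		r(Q_k Q_k^* - \Pi) = \norm{Q_k - \Pi}^2 \longrightarrow 1 \quad \text{as } k \to \infty. \qedhere
	\]
\end{proof}

\subsection{Families with a bridge}

To make blocks act like the three steps of Section~\ref{sec:transport}, we store a copy of a variable at every coordinate of one block. A step can then change that variable only if it updates all the copies at once.

\begin{prop}
	\label{prop:bridge}
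	If \(\I\) has a bridge, then it has models with arbitrarily small error.
\end{prop}

The storage blocks are supplied by a combinatorial lemma.

\begin{lem}
	\label{lem:triple}
	If \(A\), \(B\) and \(\M\) form a bridge, then there are \(C_U, C_V, C_W \in \M\) such that
	\begin{enumerate}
		\item[(i)] none of the three is contained in another, except possibly \(C_U\) in \(C_W\);
		\item[(ii)] no member of \(\M \cup \{A, B\}\) contains all three.
	\end{enumerate}
\end{lem}

\begin{proof}
	The family \(\M\) is nonempty and not rigid, so it has at least two maximal members under inclusion. No member of \(\M\) contains two distinct maximal members. By (B2), some maximal member is not contained in \(A\), and some maximal member is not contained in \(B\). If there are at least three maximal members, choose three distinct ones that include these.

	Otherwise there are exactly two, \(C\) and \(D\), and \(C \cup D = J\). By (B3), a third member \(F\) is not contained in \(C \cap D\). It lies in one of the two maximal members, say \(F \subsetneq C\) and \(F \not\subseteq D\). Take \(C_U = F\), \(C_W = C\) and \(C_V = D\).
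\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
	Fix \(\alpha \in (0,1)\), and take \(\mu\) and \(T\) from Proposition~\ref{prop:transport}. By (B1), there are coordinates \(a \in A \setminus (J \cup B)\) and \(b \in B \setminus (A \cup J)\), which we call the \emph{exits}. Let \(\X_a = \X_b = \{0,1\}\). Every other coordinate \(i\) holds an element of \(\mathcal{U}\) if \(i \in C_U\), an element of \(\mathcal{V}\) if \(i \in C_V\), and an element of \(\mathcal{W}\) if \(i \in C_W\). Thus \(\X_i\) is a product of up to three sets, or a single point if \(i\) lies in none of the three blocks.

	A state is \emph{valid} if all copies of each variable agree and the resulting triple \((u,v,w)\) lies in \(S\). Validity does not involve the exits. We identify \(S\) with the set of valid states that have \(x_a = x_b = 1\). Fix any state \(o\) with \(o_a = o_b = 0\), and define
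	\[
		H(x) =
		\begin{cases}
			-\abs{\{i \in [K] : x_i = o_i\}} & \text{if } (x_a, x_b) = (0,0), \\
			(x_b - x_a) \operatorname{sgn}(v) & \text{if } (x_a, x_b) \neq (0,0) \text{ and } x \text{ is valid}, \\
			1 + x_a + x_b & \text{if } (x_a, x_b) \neq (0,0) \text{ and } x \text{ is not valid}.
		\end{cases}
	\]
	The energy is at most \(-2\) in the first case, lies in \(\{-1,0,1\}\) in the second, and is at least \(2\) in the third. Let \(\varphi = \mu\) on \(S\) and \(\varphi = 1\) elsewhere. Then (M1) holds.

	\emph{Verification of (M2).} The kernels \(\bar{P}_i\) obey the following rules, which can be read off from \(H\).
	\begin{enumerate}
		\item If one exit is \(0\), an update of the other returns \(0\). If both are \(0\), an update of any coordinate \(i\) returns \(o_i\).
		\item An update of \(a\) returns \(1\) only from a valid state with \(v > 0\). An update of \(b\) returns \(1\) only from a valid state with \(v < 0\).
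		\item While some exit is \(1\), a valid state stays valid, and an update of \(i\) can change \(v\) only if \(C_V = \{i\}\).
	\end{enumerate}
	Two sweeps of a deterministic scan contain four exit updates, which alternate between \(a\) and \(b\). Suppose that the first three all return \(1\). By rules 2 and 3, the state is valid from the first of them to the third. In that interval every non-exit coordinate is updated exactly once, so \(v\) changes at most once. Hence two consecutive exit updates see the same \(v\), which contradicts rule 2. So one of the first three returns \(0\). By rule 1, both exits are \(0\) after two sweeps, and the state is \(o\) from the end of the third sweep onward.

	\emph{Verification of (M3).} Let \(F \in \M\). Since \(F\) contains neither exit, the minimizers of \(H\) on the \(F\)-fiber of a state in \(S\) are the points of that fiber that lie in \(S\). So \(\bar{P}_F\) preserves \(S\). There it redraws, from the conditional distribution under \(\mu\), exactly those variables whose storage blocks are contained in \(F\). By Lemma~\ref{lem:triple}(i), on \(S\) we have
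	\[
		\bar{P}_{C_U} = P_U, \qquad \bar{P}_{C_V} = P_V, \qquad \bar{P}_{C_W} = P_W \ \text{ or } \ P_U P_W.
	\]
	Let \(T'\) be the product \eqref{eq:T} with \(P_{C_U}, P_{C_V}, P_{C_W}\) in place of \(P_U, P_V, P_W\). The projections \(P_U\) and \(P_W\) commute, and each \(P_W\) in \eqref{eq:T} stands next to a \(P_U\). So in either case \(\bar{T}' = T\) on \(S\).

	Now let \(F \in \M \cup \{A, B\}\), and consider the \(F\)-fiber of \(z_v\). By Lemma~\ref{lem:triple}(ii), a copy of one of the three variables lies outside \(F\). Its value is \(v\) or \(\{v\}\), so every valid state in the fiber has the same \(v\). If \(F = A\) and \(v > 0\), then \(x_b = 1\) on the fiber and the valid states have energy \(1 - x_a\). If \(F = B\) and \(v < 0\), then \(x_a = 1\) on the fiber and the valid states have energy \(1 - x_b\). In these two cases, and whenever \(F \in \M\), the minimizers include \(z_v\) and are all points of \(S\) with the given \(v\). Consequently, in all these cases,
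	\[
		\bar{P}_F(z_v, \{z_v\}) \geq \frac{\mu(z_v)}{\mu(V = v)} \geq 1 - \alpha.
	\]
	Take the members of \(\M\) in any order, and put
	\[
		Q_0 = P_A \Bigl(\prod_{F \in \M} P_F\Bigr) T' P_B.
	\]
	This is an \(\I\)-cycle by (B1), and
	\[
		\Phi(\bar{Q}_0) \geq (1 - \alpha)^{\abs{\M} + 2} \, \Phi(T) \geq (1 - \alpha)^{\abs{\M} + 3}.
	\]
	The right side tends to one as \(\alpha \downarrow 0\).
\end{proof}

\subsection{Markov random fields}

The preceding energy couples all the coordinates. On a tree, the opening of an exit has to be communicated along the edges, and we do this with a symbol \(0\) that spreads from a vertex to its neighbors.

\begin{prop}
	\label{prop:tree}
	If some component of \(G\) has at least five vertices, then the family of singletons has models with arbitrarily small error whose measures \(\pi_\theta\) are Markov with respect to \(G\).
\end{prop}

\begin{proof}
	The graph \(G\) contains a tree with exactly five vertices. Coordinates outside this tree are given one-point spaces. Their Gibbs steps are the identity, and we leave them out of the notation. Choose two leaves \(a\) and \(b\) of the tree as the exits. The other three vertices form a path, which we label \(U, V, W\) with \(V\) in the middle. Let \(a'\) and \(b'\), possibly equal, be the neighbors of \(a\) and \(b\) on this path. All edges and neighbors below refer to the tree.

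	Fix \(\alpha \in (0,1)\), and take \(\mu\) and \(T\) from Proposition~\ref{prop:transport}. The exits take values in \(\{0,1\}\), and the path vertices take values in \(\mathcal{U} \cup \{0\}\), \(\mathcal{V} \cup \{0\}\) and \(\mathcal{W} \cup \{0\}\). Identify \(S\) with the states that have \(x_a = x_b = 1\) and \((x_U, x_V, x_W) \in S\), and let \(o\) be the all-zero state. A value at a path vertex is \emph{positive} if it is \(v\) or \(\{v\}\) with \(v > 0\), and \emph{negative} if it is \(v\) or \(\{v\}\) with \(v < 0\). The edge \(UV\) is a \emph{conflict} if both its ends are nonzero and \(x_V \notin x_U\), and likewise for \(VW\). Define
	\begin{align*}
		H(x) ={}& \#\{\text{vertices with value } 0\} - 4\, \#\{\text{edges with both ends } 0\} + 2\, \#\{\text{conflicts}\} \\
		&- 2 \cdot \mathbf{1}\{x_a = 0 \text{ and } x_{a'} \text{ is neither } 0 \text{ nor positive}\} \\
		&- 2 \cdot \mathbf{1}\{x_b = 0 \text{ and } x_{b'} \text{ is neither } 0 \text{ nor negative}\}.
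	\end{align*}
	Let \(\varphi(x) = (2n)^{-1} \psi_U(x_U, x_V) \psi_W(x_W, x_V)\). Here \(\psi_U(u,v) = \mu(U = u \,|\, V = v)\) if both arguments are nonzero and \(v \in u\), and \(\psi_U(u,v) = 1\) otherwise; \(\psi_W\) is defined in the same way. Then (M1) holds. Moreover, \(\pi_\theta\) factors over the vertices and edges of the tree, so it is Markov with respect to \(G\).

	The kernels \(\bar{P}_i\) obey three rules. In each we compare the terms of \(H\) that involve the updated vertex.
	\begin{enumerate}
		\item A vertex with \(k \geq 1\) neighbors equal to \(0\) is set to \(0\). Indeed, the value \(0\) contributes \(1 - 4k\), and any other value contributes at least \(-2k > 1 - 4k\).
		\item If \(x_{a'} \neq 0\), then \(a\) is set to \(1\) when \(x_{a'}\) is positive and to \(0\) otherwise. Indeed, the value \(1\) contributes \(0\), and the value \(0\) contributes \(1\) or \(-1\), respectively. The same holds for \(b\), with ``negative'' in place of ``positive''.
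		\item A path vertex with no neighbor equal to \(0\) receives a nonzero value that puts it in no conflict, if there is one, and receives \(0\) otherwise. Indeed, such a value contributes \(0\), the value \(0\) contributes \(1\), and a value with a conflict contributes at least \(2\).
	\end{enumerate}

	By rule 3 and the choice of \(\varphi\), the three path updates preserve \(S\) and act there as the Gibbs steps of \(\mu\). By rule 2, \(\bar{P}_a\) fixes every point of \(S_+\) and \(\bar{P}_b\) fixes every point of \(S_-\). So the cycle \(Q_0\) that updates \(a\), then follows \eqref{eq:T}, and then updates \(b\) has \(\Phi(\bar{Q}_0) \geq \Phi(T) \geq 1 - \alpha\). This is (M3).

	For (M2), run a deterministic scan from any state. Suppose that an update of a vertex \(i\) returns \(0\). Before the next update of \(i\), each neighbor is updated exactly once and is set to \(0\) by rule 1. The next update of \(i\) then returns \(0\) as well. Thus \(i\) stays at \(0\) forever, and all its neighbors do so from the end of the following sweep at the latest. The tree has diameter at most four, so it suffices to show that some update in the first three sweeps returns \(0\).

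	Suppose that none does. After the first sweep all five values are nonzero. There is also no conflict, by rule 3 applied to whichever end of a path edge was updated later. So the state lies in \(S\), and it remains there during the second and third sweeps. In \(S\), rule 2 shows that an update of \(a\) returns \(1\) only if \(x_V > 0\), and an update of \(b\) returns \(1\) only if \(x_V < 0\). Between the first and the third exit update of these two sweeps, \(V\) is updated only once. Two consecutive exit updates therefore see the same \(x_V\), and one of them returns \(0\), a contradiction.
\end{proof}

\begin{rem}
	The countable product in Lemma~\ref{lem:reduction} serves only to place all the slow cycles on one target. A single factor \(\pi^{(k)}\), with \(k\) large, is a strictly positive distribution on a finite set for which every deterministic scan has a gap of at least \(1 - \varepsilon\) and some reversible \(\I\)-cycle has a gap of at most \(\varepsilon\). The slow cycles are very long, and the region that traps them has small probability. We make no claim about the best possible relation between the length of a cycle and its gap.
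\end{rem}

\appendix

\section{Proof of Lemma~\ref{lem:tensor}}
\label{app:tensor}

Let \(L^2_0(\pi^{(k)})\) denote the centered functions of the \(k\)th factor. The centered functions in \(L^2(\pi)\) form the orthogonal sum, over nonempty finite sets \(F\) of indices, of the spaces \(\bigotimes_{k \in F} L^2_0(\pi^{(k)})\). Each of these spaces is invariant under \(Q\), and the restriction of \(Q\) to it has norm \(\prod_{k \in F} \norm{Q^{(k)} - \Pi^{(k)}}\). Every factor in this product is at most one, so the supremum over all \(F\) equals the supremum over singletons. \qed

\section{Proof of Lemma~\ref{lem:two}}
\label{app:two}

Let \(M = PP'P\), so that \(0 \leq M \leq \Id\). Since \(Ph = h\), the vector \(h'\) equals \(M^m h\) or \(P'M^m h\) for some \(m \geq 0\). In the first case,
\[
	\inner{h', h} = \inner{M^m h, h} \geq \inner{M^{2m} h, h} = \norm{h'}^2.
\]
In the second,
\[
	\inner{h', h} = \inner{M^{m+1} h, h} \geq \inner{M^{2m+1} h, h} = \norm{h'}^2.
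\]
In both cases, \(\norm{h - h'}^2 = \norm{h}^2 - 2\inner{h', h} + \norm{h'}^2 \leq \norm{h}^2 - \norm{h'}^2\). \qed

\end{document}
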